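# CONVEX APPROXIMATION OF PRIMAL-LOWER-NICE FUNCTIONS IN THE ATTOUCH-WETS DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a primal-lower-nice function can be replaced, near a point and at all small scales at once, by one convex function. In a Hilbert space this is possible at every point where there is a subgradient. The difference quotients of step $t$ of the two functions are then at Attouch-Wets distance $O(t^{1/3})$, and the exponent $1/3$ is optimal. The answer changes if an indicator has to be approximated by an indicator. For sets of reach at least one in $\mathbb R^n$, $n\ge4$, the worst-case error over the scales $0<t\le r$ lies, for small $r$, between constant multiples of $r^{1/\lfloor n/2\rfloor}$ and $r^{1/(11n+5)}$. In $\ell^2$ the error need not tend to zero. The example is built from the Kalton-Peck map, and it also shows that the subgradient cannot be dispensed with in the first result.

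## 1. INTRODUCTION

Many arguments in nonsmooth optimization compare a function, near a given point, with a convex function. We study how well this can be done for primal-lower-nice functions.

Let $X$ be a real Hilbert space and let $\partial f$ denote the proximal subdifferential. A lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ is *primal-lower-nice* at $\bar x\in\operatorname{dom}f$ if there are $c,\rho>0$ such that

$$f(y)\ge f(x)+\langle u,y-x\rangle-c(1+|u|)|y-x|^2\qquad\text{for }x,y\in B(\bar x,\rho),\ u\in\partial f(x).\tag{1.1}$$

The class is due to Poliquin [13]. Levy, Poliquin and Thibault [11] studied it in Hilbert spaces and extended to it parts of Attouch's theorem, including a version for Attouch-Wets convergence. The indicator $\delta_C$ of a closed set satisfies (1.1) on all of $X$ with $c=1/2$ exactly when $C$ is $1$-prox-regular, or has *reach at least one*; see [5], [8], [14].

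We give products their Hilbert norm and write $B_r$ for the closed ball of radius $r$ about the origin. Following [1], put

$$\operatorname{haus}_1(A,K)=\max\Big\{\sup_{e\in A\cap B_1}\operatorname{dist}(e,K),\ \sup_{e\in K\cap B_1}\operatorname{dist}(e,A)\Big\}.$$

The difference quotients of $f$ at $\bar x$ are $f_t(\xi)=[f(\bar x+t\xi)-f(\bar x)]/t$.

The main examples in [11] are the compositions $h\circ F$ of a convex function with a $C^2$ mapping under Robinson's constraint qualification. Linearizing $F$ at $\bar x$ gives a convex function $g$, and Robinson's stability theorem [16] yields $\operatorname{haus}_1(\operatorname{epi}f_t,\operatorname{epi}g_t)=O(t)$. Inequality (1.1) offers nothing to linearize. Is there nevertheless a convex $g$ for which this distance tends to zero, and at what rate?

For a single value of $t$, a convex hull does the job. The difficulty is to serve all $t$ at once, because averages of distant points can fall very close to $\bar x$ and bring their errors with them. Nor is the directional derivative an answer. It gives no rate in $\mathbb R^n$, and in infinite dimensions it need not be an Attouch-Wets limit of the $f_t$, even for convex $f$.

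We show in Theorem 3.1 that if $f$ has a subgradient $\bar v$ at $\bar x$, then a convex $g$ exists with distance $O(t^{1/3})$. The constants depend only on $c$, $\rho$ and a bound for $|\bar v|$. They are therefore uniform over equi-primal-lower-nice families with bounded subgradients, and they do not involve the dimension. Example 3.2 shows that $1/3$ is the best exponent.

Linearization turns a constraint set into a convex set, whereas the function $g$ of Theorem 3.1 is in general not an indicator when $f$ is. If we insist on an indicator, the dimension matters. Theorem 4.1 gives a uniform Hölder estimate in $\mathbb R^n$ and shows that its best exponent is of order $1/n$. The exact exponent is left open. In Theorem 5.1 we construct a prox-regular set in $\ell^2$ that no convex set approximates. We also construct a primal-lower-nice function that no convex function approximates at a certain point without subgradients.

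The closest results known to us are finite-dimensional. Federer [8] proved that sets of positive reach have convex tangent cones. Lytchak [12] showed that such a set is $C^{1,1}$-diffeomorphic to a convex body near each point where the tangent cone has the dimension of the set. Rataj and Zajíček [15] describe the local structure of two-dimensional sets of positive reach. Our estimates are uniform over all points, the singular ones included. In [6], Taylor-like models are taken as a hypothesis for the analysis of algorithms.

Proposition 4.2 is a relative of the Hyers-Ulam theorem on approximately convex functions [9], which also fails in infinite dimensions [4]. There the error is uniform and the dimension enters only the constant. Here the error must vanish at a point, and the dimension enters the exponent.

## 2. PRIMAL-LOWER-NICE FUNCTIONS AND CONVEX COMBINATIONS

Let $\omega$ be continuous and nondecreasing with $\omega(0)=0$. We say that $K$ *approximates* $A$ *on* $B_r$ *with error* $\omega(|e|)$ if

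$$\operatorname{dist}(e,K)\le\omega(|e|)\ \text{ on }A\cap B_r,\qquad \operatorname{dist}(e,A)\le\omega(|e|)\ \text{ on }K\cap B_r .$$

This is the same as $\operatorname{haus}_1(A/t,K/t)\le\omega(t)/t$ for $0<t\le r$. When no ball is named we mean $r=\infty$. After decreasing $r$, we may replace $K$ by its closure. If $0\in A$ and $K$ is closed, then $0\in K$.

We often use the following consequence of the separation theorem. For a closed convex set $D$ and $s'<s$,

$$B_s\subset D+B_{s'}\quad\text{implies}\quad B_{s-s'}\subset D.\tag{2.1}$$

The first lemma is a quantitative form of the prox-regularity of the epigraph; compare [2] and [5]. Its proof uses Stegall's principle [17]: a proper lower semicontinuous function that is bounded below on a closed ball of $X$ attains its minimum there after an arbitrarily small linear perturbation.

**Lemma 2.1.** *Suppose that (1.1) holds with $\bar x=0$, that $f(0)=0$, and that $0\in\partial f(0)$. Put $E=\operatorname{epi}f$, $\kappa=12c$ and $r_0=\min\{\rho/3,1/(32c)\}$. Then every convex combination of points $e_i\in E\cap B_{r_0}$ satisfies*

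$$\operatorname{dist}\Big(\sum\lambda_ie_i,E\Big)\le\kappa\sum\lambda_i|e_i|^2 .$$

*Proof.* Write $e_i=(y_i,\alpha_i)$ and $\sum\lambda_ie_i=(x_0,\alpha)$. Let $d\le r_0$ be the distance from this point to $E$ in the norm $\max\{|x|,|\alpha|\}$, and assume $d>0$. Then $f(x)\ge\alpha+d$ whenever $|x-x_0|<d$. Also
$$d_0:=\max\{d/2,\operatorname{dist}(x_0,\operatorname{dom}f)\}\le d.$$

By (1.1), $f$ is bounded below on $B(x_0,2d)\subset B_\rho$. Choose $v_k$ with $|v_k|\le1/k$ and a minimizer $x_k$ over this ball of
$$f+k\operatorname{dist}(\cdot,B(x_0,d/2))^2-\langle v_k,\cdot\rangle .$$
Comparison with points of $\operatorname{dom}f$ gives $\limsup|x_k-x_0|\le d_0$, so $x_k$ is eventually an interior point.

The penalty is $C^{1,1}$. Its gradient at $x_k$ points away from $x_0$ and has norm $2k(|x_k-x_0|-d/2)_+$. Subtracting it from $v_k$, we obtain $u_k\in\partial f(x_k)$ with
$$\langle u_k,x_0-x_k\rangle\ge|u_k|d/2-3d/k.$$
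If $d_0<d$, then eventually $f(x_k)\ge\alpha+d$. If $d_0=d$, then $|u_k|\to\infty$. In both cases, for large $k$,
$$f(x_k)+\langle u_k,x_0-x_k\rangle-\alpha\ge(1+|u_k|)d/4 .$$

Averaging (1.1) with $x=x_k$ and $y=y_i$ bounds the left side by $c(1+|u_k|)(\sum\lambda_i|y_i|^2+4d^2)$. Since $4cd\le1/8$, we get $d\le8c\sum\lambda_i|y_i|^2$. The Hilbert distance is at most $\sqrt2\,d$. $\square$

For our examples, call a closed set $C$ *$c$-regular* if
$$\operatorname{dist}((1-\lambda)y+\lambda y',C)\le c\lambda|y-y'|^2\qquad\text{for } y,y'\in C,\ \lambda\in[0,1].$$

**Lemma 2.2.**

(1) *If $C$ is $c$-regular, then $\delta_C$ satisfies (1.1) on the whole space, and $tC$ is $(c/t)$-regular for $t>0$.*

(2) *An $\ell^2$-product of $c$-regular sets containing $0$ is $c$-regular.*

(3) *Let $W$ be closed and convex, let $\varphi$ and $-\psi$ be continuous and convex, and let $L$ be an orthogonal projection. Suppose that*
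$$C=\{(x,z)\in W\times\mathbb R:\ \varphi(x)-c|Lx|^2\le z\le\psi(x)+c|Lx|^2\}$$
*has a nonempty fiber over each $x\in W$. Then $C$ is $c$-regular.*

*Proof.* (1) Let $u$ be a proximal normal at $y$. Apply its defining inequality to points of $C$ almost nearest to $(1-\lambda)y+\lambda y'$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives $\langle u,y'-y\rangle\le c|u||y'-y|^2$. The dilation rule is immediate.

(2) Use $(\sum s_j^4)^{1/2}\le\sum s_j^2$.

(3) A convex combination of two points of $C$ lies over $W$ and violates each inequality by at most $c\lambda|x-x'|^2$. The fiber there is a nonempty interval. $\square$

## 3. APPROXIMATION BY CONVEX FUNCTIONS

**Theorem 3.1.** *Let $f$ be primal-lower-nice at $\bar x$ with constants $c,\rho$, and let $\bar v\in\partial f(\bar x)$ with $|\bar v|\le M$. There is a proper lower semicontinuous convex function $g$ with $g(\bar x)=f(\bar x)$ and $\bar v\in\partial g(\bar x)$ such that*
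$$\operatorname{haus}_1(\operatorname{epi}f_t,\operatorname{epi}g_t)\le A\,t^{1/3}\qquad\text{for }0<t\le r .$$
*The positive constants $A$ and $r$ depend only on $c$, $\rho$ and $M$.*

*Proof.* Subtracting $\langle\bar v,\cdot\rangle$ replaces $c$ by $c(1+M)$. It acts on epigraphs by a linear map which, like its inverse, has norm at most $1+M$. After a translation we may therefore assume the setting of Lemma 2.1.

In what follows, the small number $r_1>0$ and all implied constants depend only on $c$ and $\rho$. Define the star-shaped set
$$S=\{v\in B_{r_1}\subset X\times\mathbb R:\ \operatorname{dist}(tv,E)\le192\kappa|tv|^2\text{ for all }t\in[0,1]\}.$$
Its elements play the part of initial velocities of geodesics of $E$.

**Claim 1.** Every $e\in E\cap B_{r_1/2}$ is within $16\kappa|e|^2$ of a point of $S$.

*Proof of Claim 1.* Put $e_0=e$. By Lemma 2.1 we can choose successively $e_{j+1}\in E$ with $|e_{j+1}-e_j/2|\le\kappa|e_j|^2$. Let $v_j=2^je_j$. As long as $|v_j|\le2|e|$, we have
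$$|v_{j+1}-v_j|\le8\kappa2^{-j}|e|^2.$$
These increments add up to at most $16\kappa|e|^2\le|e|/2$. So the bound persists, and $v_j\to v$ with
$$|v-v_j|\le16\kappa2^{-j}|e|^2,\qquad |e|/2\le|v|\le2|e|.$$

If $2^{-j-1}<t\le2^{-j}$, then $tv_j$ lies between $0$ and $e_j$. Hence
$$\operatorname{dist}(tv,E)\le\kappa|e_j|^2+t|v-v_j|\le48\kappa t^2|e|^2\le192\kappa|tv|^2 .$$
Thus $v\in S$, which proves the claim.

Let $\iota=(0,1)\in X\times\mathbb R$. Each $v\in S$ is within $O(|v|^2)$ of $E$, and $f\ge-c|\cdot|^2$ near $0$. Together with Lemma 2.1 this gives, for points of $S$ and their convex combinations,

$$\langle v,\iota\rangle\ge-\tfrac12|v|^{4/3},\qquad \operatorname{dist}\Big(\sum\lambda_iv_i,E\Big)=O\Big(\sum\lambda_i|v_i|^2\Big).\tag{3.1}$$

Let $K$ be the closure of the set of points

$$b=\sum\lambda_iv_i+H\iota,\qquad H\ge m:=\sum\lambda_i|v_i|^{4/3},\tag{3.2}$$

where $\sum\lambda_iv_i$ ranges over the convex combinations of points of $S$. The set $K$ is convex, contains $0$, and is stable under upward translation. By (3.1) it lies in $X\times[0,\infty)$. It is therefore the epigraph of a lower semicontinuous convex function $g\ge0$ with $g(0)=0$.

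Claim 1 gives $\operatorname{dist}(e,K)=O(|e|^{4/3})$ on $E\cap B_{r_1/2}$. It remains to prove the opposite estimate.

**Claim 2.** $\operatorname{dist}(b,E)=O(|b|^{4/3})$ for all $b\in K$.

*Proof of Claim 2.* It suffices to treat $b\ne0$ of the form (3.2). By (3.1), $\langle b,\iota\rangle\ge H/2$, so $m\le H\le2|b|$. The point $b_0=\sum\lambda_iv_i$ therefore satisfies $|b_0|\le3|b|$. Since $E$ is an epigraph, $\operatorname{dist}(b,E)\le\operatorname{dist}(b_0,E)$.

Put $T=|b|^{1/2}$. Whenever $|v_i|>T$, replace $v_i$ by $Tv_i/|v_i|\in S$ and $\lambda_i$ by $\lambda_i|v_i|/T$. This leaves $b_0$ unchanged. The new weights have a sum $\sigma$ with $1\le\sigma\le1+mT^{-4/3}$. The new second moment is
$$\sum\lambda_i|v_i|\min\{|v_i|,T\}\le mT^{2/3}.$$
Applying (3.1) to $b_0/\sigma$, we obtain
$$\operatorname{dist}(b_0,E)\le|b_0|\,mT^{-4/3}+O(mT^{2/3})=O(|b|^{4/3}).$$
This proves the claim and the theorem. $\square$

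**Example 3.2.** For $\alpha>0$ let
$$C_\alpha=\{(s,u)\in\mathbb R^2:\ \alpha|s|-s^2\le u\le\alpha^2+s^2\}.$$
Let $C$ be the $\ell^2$-product of the sets $C_\alpha$ with $\alpha=2^{-j}$, $j\ge1$. By Lemma 2.2, $f=\delta_C$ satisfies (1.1) with $c=1$, and $0\in\partial f(0)$. We show that every convex $g$ with $g(0)=0$ satisfies
$$\limsup_{t\downarrow0}\ t^{-1/3}\operatorname{haus}_1(\operatorname{epi}f_t,\operatorname{epi}g_t)\ge1/10 .$$

Otherwise a closed convex set $K$ approximates $E=C\times[0,\infty)$ on some ball with error $|e|^{4/3}/10$. Take a factor with $\alpha$ small. Let $s,u$ be its coordinates and $e_s,e_u$ the corresponding unit vectors. If $b\in K$, then $\operatorname{dist}(tb,E)=o(t)$, and so
$$u(b)\ge\alpha|s(b)|.$$

The points $\pm4\alpha e_s$ belong to $E$. Hence $K$ has points within $0.7\alpha^{4/3}$ of them, and both have $u\ge3\alpha^2$. Their midpoint $b'$ satisfies $|b'|\le0.7\alpha^{4/3}$ and $u(b')\ge3\alpha^2$. There is also $b''\in K$ within $\alpha^{8/3}/10$ of $\alpha^2e_u\in E$.

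The point $b=(1-\alpha^{2/3})b''+\alpha^{2/3}b'$ of $K$ satisfies
$$|b|\le2\alpha^2,\qquad u(b)\ge\alpha^2+1.9\,\alpha^{8/3}.$$
On $E\cap B_{3\alpha^2}$ we have $u\le\alpha^2+9\alpha^4$. Thus $\operatorname{dist}(b,E)\ge\alpha^{8/3}>|b|^{4/3}/10$, a contradiction.

The same argument applies to a single factor. It shows that no uniform rate $o(t^{1/3})$ holds for the equi-primal-lower-nice family $\{\delta_{C_\alpha}\}$ on $\mathbb R^2$.

## 4. APPROXIMATION BY CONVEX SETS IN FINITE DIMENSIONS

Convex sets cannot be uniformly tangent to the sets $C_\alpha$ at any rate. Indeed, suppose that a closed convex $K\subset\mathbb R^2$ approximates $C_\alpha$ near $0$ with error $o(|e|)$, and on $B_{4\alpha}$ with error $|e|/10$. As above, $K$ has points with $u\ge3\alpha^2$ on both sides of the axis $s=0$. It therefore contains $(0,2\alpha^2)$. For small $\alpha$ this point is at distance at least $\alpha^2/2$ from $C_\alpha$, which is too far.

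So we ask only for a small relative error on a small ball. Define
$$\mu_n(r)=\sup_C\ \inf_K\ \sup_{0<t\le r}\operatorname{haus}_1(C/t,K/t).$$
Here $C$ ranges over the sets of reach at least one in $\mathbb R^n$ that contain $0$, and $K$ ranges over the convex subsets of $\mathbb R^n$.

**Theorem 4.1.** *For $n\ge4$ there are positive $a_n,A_n,r_n$ such that*
$$a_n\,r^{1/\lfloor n/2\rfloor}\le\mu_n(r)\le A_n\,r^{1/(11n+5)}\qquad\text{for }0<r\le r_n .$$
*The upper bound holds for every $n\ge1$.*

We need two propositions. The first is invariant under dilations.

**Proposition 4.2.** *Let $\theta>0$ be sufficiently small, depending only on $n$, and put $\eta=\theta^{11n+5}$. Let $S\subset\mathbb R^n$ be compact with $0\in S$. Suppose that all convex combinations of points of $S$ satisfy*

$$\operatorname{dist}\Big(\sum\lambda_iy_i,S\Big)\le\eta\sum\lambda_i|y_i|.\tag{4.1}$$

*Then some compact convex set approximates $S$ with error $O(\theta)|e|$. The implied constant depends only on $n$.*

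*Proof.* We use induction on $n$. The case $S=\{0\}$, which includes $n=0$, is trivial, so let $d=\max_S|y|>0$.

For $b\in\operatorname{conv}S$, let $N(b)$ be the least value of $\sum\lambda_i|y_i|$ over the convex combinations of points of $S$ equal to $b$. Put $N=+\infty$ elsewhere. This function is convex and lower semicontinuous, and

$$|b|\le N(b),\qquad N(y)=|y|\ \text{ on }S,\qquad\operatorname{dist}(b,S)\le\eta N(b).\tag{4.2}$$

The sets $S_t=\{N\le t\}$ are compact and convex, and $S_t/t$ increases as $t$ decreases.

For a subspace $V$ and $t>0$, consider the condition

$$V\cap B_t\subset S_t+B_{\theta t}.\tag{4.3}$$

It passes to smaller $t$. For $1\le k\le n$, let $\ell_k\le2d$ be the supremum of the $t$ for which it holds with some $k$-dimensional $V$. Put $\ell_k=0$ if there is no such $t$.

Call $t$ *flat* if some $V\neq\{0\}$ satisfies both (4.3) and $S_t\subset V+B_{3n\theta t}$. Call $t$ *balanced* if $\theta(S_t-S_t)\subset S+B_{\theta^4t}$.

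**Claim 1.** A balanced $t\le d$ that is not flat belongs to $I=\bigcup_k[\ell_k,\theta^{-3}\ell_k]$.

*Proof of Claim 1.* Dilate so that $t=1$. Let $V$ satisfy (4.3) and have the largest possible dimension $k\ge0$. There is $y\in S_1$ with $\operatorname{dist}(y,V)>3n\theta$. For $k\ge1$ this holds because $t$ is not flat, and for $k=0$ it holds because $t\le d$. In particular $k<n$, and maximality gives $\ell_{k+1}\le1$.

Choose $v_1,\dots,v_k\in S_1$ within $\theta$ of the vectors of an orthonormal basis of $V$. For $a=(a_1,\dots,a_k)$ and $a_0\in\mathbb R$, let $\sigma=|\sum a_iv_i+a_0y|$. Projecting on $V$ and on $V^\perp$ gives
$$|a|\le2(\sigma+|a_0|),\qquad 3n\theta|a_0|\le\sigma+\sqrt n\,\theta|a|.$$
It follows that $|a_0|+\sum|a_i|\le8n\sigma/\theta$. So $S_1-S_1$ contains the ball of radius $\theta/(8n)$ of a $(k+1)$-dimensional subspace $W$.

Put $t'=\theta^2/(8n)$. Since $1$ is balanced, each point of $W\cap B_{t'}$ is within $\theta^4\le\theta t'$ of a point of $S$. The projection of the latter onto $B_{t'}$ lies in $S_{t'}$ and is no farther away. Hence $\ell_{k+1}\ge t'\ge\theta^3$, which proves the claim.

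Let $a$ be a flat number such that no flat number exceeds $2a$. If there are no flat numbers, let $a=0$. For $r>0$ put
$$\nu(r)=\exp\int_{I\cap[r,\infty)}\frac{dt}t .$$
This function is nonincreasing, and $1\le\nu\le\theta^{-3n}$.

Let $z_t$ be the centroid of $S_t$ in its affine hull. The Minkowski-Radon inclusion $-(S_t-z_t)\subset n(S_t-z_t)$, see [3], gives

$$z_t+(S_t-S_t)/(n+1)\subset S_t.\tag{4.4}$$

With $\theta_1=(n+1)^2\theta$, move each $y\in S$ to $w(y)=(1-\theta_1)y+\theta_1z_{|y|}$. Then $N(w(y))\le|y|$ and $|w(y)-y|\le2\theta_1|y|$. The next claim limits the cancellation among the moved points.

**Claim 2.** Let $b=\sum_{i=1}^j\lambda_iw(y_i)$ be a convex combination with $j\le n+1$, and let $m=\sum\lambda_i|y_i|$. If $r>0$ and $r\ge\max\{|b|,a\}$, then $m\le\theta^{-5j}\nu(r)\,r$.

*Proof of Claim 2.* We use induction on $j$. Let $\lambda_1\ge1/(n+1)$ be the largest weight, and put $R=|y_1|$. If $\lambda_1<1$, apply the induction hypothesis to the remaining terms, normalized, with $(r+R)/(1-\lambda_1)$ in place of $r$. This gives

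$$m\le2\theta^{-5(j-1)}\nu(r+R)(r+R).\tag{4.5}$$

The same bound is obvious when $\lambda_1=1$, and so when $j=1$. If $R\le r$, we are done.

Suppose that $R>r$. Then (4.5) gives $m\le4\theta^{-8n}R$. Let $h\in S_R-S_R$. By (4.4), the point $z_R+\theta h/(\lambda_1\theta_1)$ lies in $S_R$. Substituting it for $z_R$ in $w(y_1)$ shows that $N(b+\theta h)\le m$. Hence $\operatorname{dist}(\theta h,S)\le r+\eta m$.

Put $t_0=\theta^{-4}(r+4\eta\theta^{-8n}R)$. Every $t$ with $t_0\le t\le R$ is therefore balanced. Such a $t$ exceeds $2a$, so it belongs to $I$ by Claim 1. Whether or not $t_0\le R$, it follows that
$$R\le t_0\frac{\nu(r)}{\nu(R)}\le\theta^{-4}r\frac{\nu(r)}{\nu(R)}+4\eta\theta^{-11n-4}R .$$
The last term equals $4\theta R\le R/2$. Thus $\nu(R)R\le2\theta^{-4}\nu(r)r$. Inserting this in (4.5) proves the claim.

Let $K_1$ be the closed convex hull of $w(S)$. By Claim 2, Carathéodory's theorem and the lower semicontinuity of $N$,

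$$N(b)\le\theta^{-8n-5}\max\{|b|,a\}\qquad\text{on }K_1.\tag{4.6}$$

If $a=0$, then (4.2) shows that $K_1$ is the required set.

Now suppose $a>0$, and dilate so that $a=1$. Let $V$ be a subspace witnessing flatness, and let $P,Q$ be the projections on $V,V^\perp$. By (2.1), $P(S_1)\supset V\cap B_{1/2}$. Moreover

$$|Qx|\le3n\theta\max\{N(x),1\}.\tag{4.7}$$

Points can be *slid* along $V$ in the following sense. If $x\in S_1$, $|Px|\le1/4$ and $h\in V\cap B_{1/4}$, there is $x'$ with

$$Px'=Px+h,\qquad|Qx'-Qx|\le24n\theta|h|,\qquad N(x')\le N(x)+4|h|.\tag{4.8}$$

For $h\ne0$, take $\lambda=4|h|$, choose $z\in S_1$ with $Pz=Px+h/\lambda$, and put $x'=(1-\lambda)x+\lambda z$.

Let $S^0=\{x\in V^\perp:N(x)\le2|x|\}$. This set is compact and contains $0$. By (4.7) it lies in $B_{3n\theta}$.

**Claim 3.** If $x\in V^\perp$ and $N(x)\le2$, then $\operatorname{dist}(x,S^0)\le9\eta N(x)$.

*Proof of Claim 3.* Put $s=\eta N(x)$, and note that $|x|\le6n\theta$. Choose $y\in S$ within $s$ of $x$, and slide it by $-Py$. This gives $x'\in V^\perp$ with $|x'-x|\le2s$ and $N(x')\le|x'|+7s$. If $|x'|\ge7s$, then $x'\in S^0$. Otherwise $x$ is within $9s$ of $0\in S^0$. This proves the claim.

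It follows that $S^0$ satisfies (4.1) with the constant $18\eta\le\theta^{11(n-1)+5}$. By induction, a compact convex set $K^0\subset V^\perp$ approximates $S^0$ with error $O(\theta)|e|$. The points of $K^0$ have norm $O(\theta)$.

Let $K'=\operatorname{conv}(K_1\cup S_1)$. On $K'$, (4.6) and convexity give $N(b)\le\theta^{-8n-5}(|b|+2)$. Hence $\operatorname{dist}(b,S)\le\theta(|b|+2)$. Applying (4.7) to a nearest point of $S$ gives $|Qb|=O(\theta)(|b|+1)$. Therefore $|b|\le2|Pb|+1$, and

$$\operatorname{dist}(h,S)=O(\theta)(|h|+1)\qquad\text{for }h\in P(K').\tag{4.9}$$

We show that $K=P(K')+K^0$ is the required set.

Let $y\in S$. If $|y|\ge1/4$, then $Pw(y)\in K$ is within $O(\theta)|y|$ of $y$, by (4.7). If $|y|<1/4$, then $Py\in P(K')$. Sliding $y$ by $-Py$ and using Claim 3, we see that $Qy$ is within $O(\theta)|y|$ of $S^0$, and hence of $K^0$.

Conversely, let $b=h+x$ with $h\in P(K')$ and $x\in K^0$. If $|h|\ge1/4$, then (4.9) and $|x|=O(\theta)$ give $\operatorname{dist}(b,S)=O(\theta)|b|$. If $|h|<1/4$, take a point of $S^0$ within $O(\theta)|x|$ of $x$ and slide it by $h$. The resulting point $x'$ is within $O(\theta)|b|$ of $b$ and satisfies $N(x')\le8|b|$. Now (4.2) completes the proof. $\square$

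For the lower bound, write the points of $\mathbb R\times(\mathbb R^2)^k\times\mathbb R$ as $y=(y_0,\dots,y_{k+1})$. Let $D_\varepsilon$ be the linear map that multiplies $y_i$ by $\varepsilon^i$.

**Proposition 4.3.** *For each $k\ge1$ there are a compact neighborhood $C$ of $0$ in $\mathbb R^{2k+2}$ and constants $\gamma,a>0$ with the following property. For all small $\varepsilon>0$, the set $D_\varepsilon C$ is $(\varepsilon^{k+1}/\gamma)$-regular, and no convex set approximates it with error $a\varepsilon|e|$.*

*Proof.* Put $w_i=2^i-1$ and $\gamma=1/(4w_k)$. Let $u_i=y_{i+1}+\dots+y_k$, with $u_k=0$, and write $u_0=(u',u'')$. With $|\cdot|_1$ the $\ell^1$ norm of $\mathbb R^2$, put $G=1-\sum_{i=1}^{k-1}2^i|u_i|_1$. Define $C$ by

$$2|u'|-y_0\le G,\qquad2|u''|+y_0\le G,\tag{4.10}$$

$$|u'+u''|-\frac G2-\gamma-\frac{y_0^2}\gamma\ \le\ y_{k+1}\ \le\ \frac G2-|u'-u''|+\gamma+\frac{y_0^2}\gamma.\tag{4.11}$$

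Conditions (4.10) define a convex set. They imply $|y_0|\le1$ and

$$\sum_{i=0}^{k-1}2^i|u_i|_1\le1.\tag{4.12}$$

They also imply $|u'+u''|+|u'-u''|\le G+|y_0|$, so the interval (4.11) is nonempty. Thus $C$ is a compact neighborhood of $0$, and Lemma 2.2(3) gives the regularity of $D_\varepsilon C$.

For a set $A$ and $0\le i\le k$, let
$$Q_i(A)=\{(y_i,y_{i+1}):\ y\in A,\ y_j=0\text{ for }j<i\}.$$
We need two facts.

(a) For $i<k$, the set $Q_i(C)$ is a convex neighborhood of $0$. The set $Q_0(C)$ contains $(1,(\pm1,0))$ and $(-1,(0,\pm1))$. For $1\le i<k$, the set $Q_i(C)$ contains $2^{-i}(-v,v)$ for $v=(\pm1,0)$ and $v=(0,\pm1)$.

(b) Let $\xi\in\{-1,1\}^2$ and $(\xi/(2w_i),z)\in Q_i(C)$. If $1\le i<k$, then $z=0$. If $i=k$, then $\xi_1\xi_2z\ge\gamma$.

Fact (a) is read off from (4.10). In (b) we have $u_0=\dots=u_{i-1}=y_i+u_i$. For $i<k$, the left side of (4.12) is then at least $1+|u_i|_1+\sum_{j>i}2^j|u_j|_1$. So $u_j=0$ for $j\ge i$, and $z=0$. For $i=k$ we have $G=4\gamma$ and $u_0=2\gamma\xi$, and (4.11) gives the assertion.

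Suppose that no constant $a$ works. Then, along a sequence $\varepsilon\to0$, there are closed convex sets $K_\varepsilon$ such that $D_\varepsilon K_\varepsilon$ approximates $D_\varepsilon C$ with error $\eta\varepsilon|e|$, where $\eta\to0$.

**Claim.** For $0\le i\le k$, every sequence of points of $Q_i(K_\varepsilon)$ is bounded and has its cluster points in $Q_i(C)$. Every point of $Q_i(C)$ is the limit of such a sequence.

*Proof of Claim.* Let $y\in K_\varepsilon$ with $y_j=0$ for $j<i$. Choose $x\in C$ with $|D_\varepsilon(y-x)|\le\eta\varepsilon|D_\varepsilon y|$. The coordinates of index at least $i$ give
$$|D_\varepsilon y|\le O(\varepsilon^i)+\eta\varepsilon|D_\varepsilon y|.$$
So $|D_\varepsilon y|=O(\varepsilon^i)$, and $y_j-x_j\to0$ for $j\le i+1$. The first assertion follows from the compactness of $C$.

Now let $x\in C$ with $x_j=0$ for $j<i$. Choose $y\in K_\varepsilon$ with $|D_\varepsilon(y-x)|=O(\eta\varepsilon^{i+1})$. Let $\Pi$ be the projection on the coordinates of index less than $i$. For a fixed $s>0$, the set $D_\varepsilon C$ contains the ball of radius $s\varepsilon^{i+1}$ in the range of $\Pi$. By (2.1), the set $\Pi(D_\varepsilon K_\varepsilon\cap B_{2s\varepsilon^{i+1}})$ contains the ball of half that radius.

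We can therefore choose $h\in D_\varepsilon K_\varepsilon\cap B_{2s\varepsilon^{i+1}}$ and $\lambda=O(\eta)$ so that $\Pi$ annihilates $(1-\lambda)y+\lambda D_\varepsilon^{-1}h$. The coordinates of index $i$ and $i+1$ of this point tend to $x_i$ and $x_{i+1}$. This proves the claim.

By convexity, for $i<k$ each compact subset of the interior of $Q_i(C)$ eventually lies in $Q_i(K_\varepsilon)$. Consequently, finitely many sequences converging to points of $Q_i(C)$ can be brought into $Q_i(K_\varepsilon)$ by a common factor $\lambda\to1$.

Call four points $p_\xi$, $\xi\in\{-1,1\}^2$, a *parallelogram* if $\sum\xi_1\xi_2p_\xi=0$. For $i=1,\dots,k$ we construct parallelograms in $K_\varepsilon$ such that

$$(p_\xi)_j=0\ \text{ for }j<i,\qquad(p_\xi)_i\to\xi/(2w_i).\tag{4.13}$$

For $i=1$, choose $q_{\pm1},q'_{\pm1}\in K_\varepsilon$ whose coordinates $(y_0,y_1)$ are $\lambda(1,(\pm1,0))$ and $\lambda(-1,(0,\pm1))$. Put $p_\xi=(q_{\xi_1}+q'_{\xi_2})/2$.

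Suppose that (4.13) holds for some $i<k$. By (b) and the Claim, $(p_\xi)_{i+1}\to0$. The parallelogram relation lets us write $(p_\xi)_i=\alpha_{\xi_1}+\beta_{\xi_2}$ with $2w_i\alpha_{\pm1}\to(\pm1,0)$ and $2w_i\beta_{\pm1}\to(0,\pm1)$. By (a), there are $q_{\pm1},q'_{\pm1}\in K_\varepsilon$ whose coordinates of index less than $i$ vanish and whose next two coordinates are, respectively,
$$\lambda2^{-i}\big(-2w_i\alpha_{\pm1},(\pm1,0)\big)\qquad\text{and}\qquad\lambda2^{-i}\big(-2w_i\beta_{\pm1},(0,\pm1)\big).$$
The points
$$\frac{\lambda w_ip_\xi+2^{i-1}(q_{\xi_1}+q'_{\xi_2})}{\lambda w_i+2^i}$$
form a parallelogram in $K_\varepsilon$ that satisfies (4.13) for $i+1$.

For $i=k$, fact (b) and the Claim give $\liminf\sum\xi_1\xi_2(p_\xi)_{k+1}\ge4\gamma$. But this sum is zero. $\square$

*Proof of Theorem 4.1.* Let $C\ni0$ have reach at least one. Apply Lemma 2.1 to $\delta_C$, and for $2r\le r_0$ put
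$$S=\{\lambda y:\ y\in C\cap B_{2r},\ 0\le\lambda\le1\}\cap B_r .$$
A convex combination $b=\sum\mu_is_i$ of points $s_i=\lambda_iy_i$ of $S$ is also a convex combination of the $y_i$ and $0$. Hence
$$\operatorname{dist}(b,C)\le\kappa\sum\mu_i\lambda_i|y_i|^2\le2\kappa r\sum\mu_i|s_i| .$$
A nearest point of $C$ lies in $B_{2r}$. Its projection onto $B_r$ lies in $S$ and is no farther from $b$. So (4.1) holds with $\eta=2\kappa r$. Moreover $C\cap B_r\subset S$, and $\operatorname{dist}(s,C)\le\eta|s|$ on $S$. Proposition 4.2 now gives the upper bound.

For the lower bound, let $k+1=\lfloor n/2\rfloor$. Take the set $C$ of Proposition 4.3, with $C\subset B_\Lambda$ say. Define $\varepsilon$ by $r=4\Lambda\varepsilon^{k+1}/\gamma$. The set $C'=(2\varepsilon^{k+1}/\gamma)D_\varepsilon C$ has reach at least one and lies in $B_{r/2}$.

Suppose that a convex set approximates $C'$ on $B_r$ with error $\varepsilon'|e|$, where $\varepsilon'<1/2$. It has no point of norm $r$, so it lies in $B_r$ and approximates $C'$ everywhere. If $n$ is odd, projecting it onto $\mathbb R^{2k+2}$ at most doubles the error. Proposition 4.3 gives $2\varepsilon'>a\varepsilon$, which is the lower bound. $\square$

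## 5. A COUNTEREXAMPLE IN HILBERT SPACE

**Theorem 5.1.**

(1) *There is a set $C\subset\ell^2$ of reach at least one, containing $0$, such that every convex set $K$ satisfies*
$$\limsup_{t\downarrow0}\ \operatorname{haus}_1(C/t,K/t)\ge1/100 .$$

(2) *There is a lower semicontinuous function $f$ on $\ell^2$ with $f(0)=0$, satisfying (1.1) on the whole space, such that every convex $g$ with $g(0)=0$ satisfies*
$$\limsup_{t\downarrow0}\ \operatorname{haus}_1(\operatorname{epi}f_t,\operatorname{epi}g_t)\ge1/100 .$$

We use the map of Kalton and Peck [10],
$$(\Omega x)_i=x_i\log\frac{|x|}{|x_i|},\qquad x\in\mathbb R^{2^m},$$
with $(\Omega x)_i=0$ when $x_i=0$. The first inequality in (5.1) below is theirs. Averaging over signs to exclude a linear approximation is a standard device for twisted sums; see [7] and [10].

Let $m\ge2$ and $\tau=1/m$. Then

$$|\langle\Omega x,a\rangle-\langle x,\Omega a\rangle|\le|x||a|,\qquad\tau|\Omega x|\le|x|.\tag{5.1}$$

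By homogeneity it suffices to check unit vectors. The first inequality follows from $st|\log(s/t)|\le(s^2+t^2)/2$. For the second, the coordinates with $|x_i|\ge2^{-m}$ contribute at most $(m\log2)^2$ to $|\Omega x|^2$. Each of the others contributes at most $2^{-m}$, since $s\log^2s\le1$ on $(0,1)$.

Put $q(x,z)=\max_{|a|\le1}\big(\langle z,a\rangle-\tau\langle x,\Omega a\rangle\big)$. This is a seminorm, and (5.1) gives

$$q(x,z)\le|x|+|z|,\qquad\big|\,q(x,z)-|z-\tau\Omega x|\,\big|\le\tau|x|.\tag{5.2}$$

**Lemma 5.2.** *The set $C^m=\{(x,z):q(x,z)\le\tau^2+|x|^2\}$ is $3$-regular. It contains every point $(x,\tau\Omega x)$ and every point with $|x|+|z|\le\tau^2$. Its points with $|x|\le1$ satisfy $|z|\le3|x|+\frac32\tau^2$.*

*Proof.* Put $\beta=\tau^2+|x|^2$, so that $\tau|x|\le\beta/2$. All assertions but the first follow from (5.1) and (5.2).

Suppose that $q=q(x,z)>\beta$. Since $q(x,\tau\Omega x)\le\beta/2$, we reach $C^m$ by moving $z$ toward $\tau\Omega x$ by the fraction $(q-\beta)/(q-\beta/2)$. As $|z-\tau\Omega x|\le q+\beta/2$, the displacement is at most $3(q-\beta)$. At a convex combination of two points of $C^m$ we have $q-\beta\le\lambda|x-x'|^2$. $\square$

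*Proof of Theorem 5.1.* For $j\ge1$ let $m_j=2^{3^j}$, $\tau_j=1/m_j$ and $R_j=\tau_j^{3/4}$. Note that $R_j=\tau_{j-1}^{9/4}$. Let $C$ be the $\ell^2$-product of the sets $C^{m_j}$, with coordinates $(x_j,z_j)$. It is $3$-regular, so $6C$ has reach at least one. The inequality in (1) is invariant under dilation, so it suffices to prove it for $C$.

On a second copy of $\ell^2$, define $h(s)=\sum2^{-i}\tau_i^{-2}s_i$ if $|s_i|\le\tau_i^2$ for all $i$, and $h(s)=+\infty$ otherwise. This function is convex and lower semicontinuous. Hence $f(y,s)=\delta_C(y)+h(s)$ satisfies (1.1) everywhere with $c=3$, and $\operatorname{epi}f=C\times\operatorname{epi}h$.

We treat both parts together by considering $A=C\times F$, where $F=\{0\}$ or $F=\operatorname{epi}h$. For large $j$, the space containing $F$ splits orthogonally as $U'\oplus V'$ so that:

- the $V'$-components of the points of $F$ have norm at most $2\tau_j^2$;
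- the projection of $F$ on $U'$ contains $U'\cap B_{R_j}$.

For $F=\operatorname{epi}h$, let $V'$ consist of the coordinates $s_i$ with $i\ge j$. A point of $U'\cap B_{R_j}$ lifts to $F$ on taking $s_j=-\tau_j^2$ and $s_i=0$ for $i>j$, because then $h(s)\le\tau_{j-1}^{1/4}-2^{-j}\le-R_j$.

Suppose that a closed convex set $K$ approximates $A$ on some ball with error $\varepsilon|e|$, where $\varepsilon=1/100$. Fix a large $j$, and write $m,\tau,R$ for $m_j,\tau_j,R_j$. Let $V$ be the sum of $V'$ and the coordinate spaces $z_i$ with $i\ge j$. Put $U=V^\perp$.

**Claim 1.** For each $x$ in the coordinate space $x_j$ with $|x|=R/2$, there is a point of $K$ whose $U$-component is $x$ and whose $z_j$-coordinate $\zeta(x)$ satisfies $|\zeta(x)-\tau\Omega x|\le6\varepsilon R$.

*Proof of Claim 1.* By Lemma 5.2, each point of $U\cap B_R$ lifts to $A\cap B_{3R/2}$. Indeed, take $z_i=\tau_i\Omega x_i$ for $i\ge j$, and note that $2R\le\tau_i^2$ for $i<j$. The projection of $K\cap B_{2R}$ on $U$ is convex and weakly compact. By (2.1) it contains $U\cap B_{R/2}$.

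A point of $K\cap B_{2R}$ over $x$ is within $3\varepsilon R$ of $A\cap B_{3R}$. Hence $q(x,\zeta(x))\le\tau^2+9R^2+5\varepsilon R$. For large $j$, (5.2) gives the claim.

**Claim 2.** $K\cap V\subset B_{8\tau^2}$.

*Proof of Claim 2.* Otherwise, since $0\in K$, there is $v\in K\cap V$ with $|v|=8\tau^2$. Choose $u'+v'\in A$ within $2\varepsilon|v|$ of $v$, with $u'\in U$ and $v'\in V$. Lemma 5.2 and the first property of $F$ give $|v'|\le3|u'|+4\tau^2$. Hence $|v|\le8\varepsilon|v|+4\tau^2$, which is false. This proves the claim.

For $0\le k\le m$, consider the unit vectors of $\mathbb R^{2^m}$ that have entries $\pm2^{-k/2}$ on one dyadic block of length $2^k$ and vanish elsewhere. Let $M_k$ be the average of $(2/R)\langle\zeta(Ra/2),a\rangle$ over these vectors $a$. Each of them satisfies $\Omega a=\frac k2(\log2)\,a$. Claim 1 therefore gives $|M_k-\frac12\tau k\log2|\le12\varepsilon$, and so

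$$M_m-M_0\ge\tfrac12\log2-24\varepsilon>1/10.\tag{5.3}$$

A vector $a$ of level $k+1$ equals $(a'+a'')/\sqrt2$, where $a'$ and $a''$ are vectors of level $k$ on the two halves of its block. Combine the points of $K$ over $Ra'/2$, $Ra''/2$ and $-Ra/2$ with weights proportional to $1,1,\sqrt2$. The result lies in $V$. By Claim 2,
$$\big|\zeta(Ra'/2)+\zeta(Ra''/2)+\sqrt2\,\zeta(-Ra/2)\big|\le28\tau^2 .$$

Take the inner product with $a$ and average. The terms $\langle\zeta(Ra'/2),a''\rangle$ and $\langle\zeta(Ra''/2),a'\rangle$ average to zero, since the signs on the two halves are independent. What remains is
$$\frac R{\sqrt2}\,|M_k-M_{k+1}|\le28\tau^2.$$
Summing over $k$ gives $|M_m-M_0|\le40\tau/R=40\tau^{1/4}$. For large $j$ this contradicts (5.3). $\square$

*Remark.* By Theorem 3.1, the function in part (2) has no subgradient at $0$. The indicator in part (1) does have one. It is therefore approximated at the rate $t^{1/3}$ by a convex function, although by no convex indicator.
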